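\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}

\title{Near-Optimal Sample Complexity for Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In covariate-shifted mean estimation, the mean of an arbitrary bounded function under a test distribution must be estimated to accuracy $\eps$ from labeled training samples and unlabeled test samples. We improve the bounds of Adil and B{\l}asiok for this problem. For $d$-dimensional Gaussians we reduce $O(d^2/\eps^2)$ samples to $O(d^2+1/\eps^2)$. When the log density ratio comes from an exponential family or lies in a reproducing kernel Hilbert space, we reduce the dependence on $\eps$ from $\eps^{-8}$ to $\eps^{-3}$, and to $\eps^{-2}$ for bounded kernels. We also prove lower bounds that match these two rates in all parameters, up to one logarithm. These algorithms run in polynomial time. For families with a finite cover in total variation, we determine the worst-case sample complexity up to a constant factor.
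\end{abstract}

\section{Introduction}

Labels are often collected from one population and used to draw conclusions about another. Under \emph{covariate shift}~\cite{Shi}, the two populations share the labeling rule, while the features have density $p$ in training and density $q$ at test time.

Adil and B{\l}asiok~\cite{AB} isolated the basic task in this setting, which they call \emph{covariate-shifted mean estimation}. An algorithm sees pairs $(x_i,f(x_i))$ with $x_i\sim p$, and unlabeled points $\tilde x_i\sim q$. It must return $Z$ with $|Z-\E_q f|\le\eps$. Nothing is known about $f$ beyond $|f|\le1$, and all assumptions concern the densities or their ratio $r=q/p$. Since
\[
\E_q f=\E_p[rf],
\]
it suffices to learn $r$ within $\eps$ in $L_1(p)$, and the algorithms of~\cite{AB} all do so. This leaves two questions.
\begin{enumerate}
\item Can we estimate the mean of $f$ without learning $r$ that accurately?
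\item How many samples does the problem require?
\end{enumerate}

\subsection{Related Works}

\paragraph{Plug-in Importance Weights}
The closest work is~\cite{AB}, which proves the following at constant success probability.
\begin{itemize}
\item For nearby Gaussians, $O(d^2/\eps^2)$ samples suffice, and $O(d/\eps^2)$ if they are isotropic.
\item If $\Pr_q(r>B)\le\eps$, it suffices to learn $p$ within $O(\eps/B)$ and $q$ within $O(\eps)$ in total variation (TV), and then draw $O(B^2/\eps^2)$ more samples.
\item If $\E_p r^2\le R$ and $\ln r$ lies in a reproducing kernel Hilbert space (RKHS) with kernel $K$, then $O(\Lambda R^4\eps^{-8})$ samples suffice. Here $\Lambda$ bounds $\|\ln r\|_{\cH}^2\,(\E_pK(x,x)+\E_qK(x,x))$. Exponential families obey the analogous bound.
\end{itemize}
Recent results on unbounded ratios~\cite{XYH,LFSG} concern the estimation of $r$ and its use in regression. The root-$n$ guarantee for kernel mean matching~\cite{YS} requires $f$ itself to lie in the RKHS.

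\paragraph{Bias Correction}
Two of our algorithms end with the doubly robust estimator~\cite{RRZ}. Wang and Shah~\cite{WS} showed that its regression term can be chosen to cancel the first-order bias of logistic weights, even when $f$ cannot be learned. They assume sparsity, sub-Gaussian features and bounded weights. Gu, Yin, Cai and Fan~\cite{GYCF} showed, for general uniformly bounded classes, that a minimax program makes the statistical error of one nuisance function enter only through its square; see also~\cite{HW}. We use the same principle, and for constant $B$ the rate in Theorem~\ref{thm:i-tv} has the form found in~\cite{GYCF}. Our contributions here are the treatment of unbounded ratios and kernels, the sharp dependence on $B$, $R$ and $\Lambda$, and an efficient kernel algorithm. Our Gaussian algorithm uses a Taylor expansion with sample splitting, as in Koltchinskii and Li~\cite{KL}.

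\paragraph{Multiaccuracy and Online Forecasting}
Kim et al.~\cite{KKGKR} observed that a predictor whose residual is uncorrelated with every candidate ratio has the correct mean on the test distribution. We construct such predictors by the potential argument behind approachability and defensive forecasting~\cite{Bla,VTS}.

\paragraph{Lower Bounds}
A lower bound of $\Omega(B/\eps)$ appears in~\cite{AB}. Zeng et al.~\cite{ZBHK} prove lower bounds for treatment effects with discrete covariates and fixed overlap, using moment matching~\cite{WY}. We use the same method, with an explicit prior placed where the training distribution has little mass.

\subsection{Our Results}

We state the results for constant success probability. A median of independent runs gives probability $1-\delta$ at the cost of a factor $O(\log(1/\delta))$. For Gaussians, the costs of dimension and accuracy turn out to be additive.

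\begin{theorem}[Informal Statement of Theorem~\ref{thm:gauss}]
If $p$ and $q$ are nearby Gaussians in $\mathbb R^d$, a polynomial-time algorithm solves the problem with $O(d^2+1/\eps^2)$ samples. For isotropic Gaussians, $O(d+1/\eps^2)$ samples suffice.
\end{theorem}

Even without any shift one needs $\Omega(1/\eps^2)$ samples. Thus the bounds are optimal for $\eps\le1/d$ and $\eps\le1/\sqrt d$ respectively, where they save factors $d^2$ and $d$ over~\cite{AB}. We do not claim optimality for larger $\eps$.

\begin{theorem}[Informal Statement of Corollary~\ref{cor:tv} and Theorem~\ref{thm:lower}(d)]\label{thm:i-tv}
Suppose $\Pr_q(r>B)\le\eps$, and $p,q$ belong to a family with an $(\eps/B)$-cover of size $N$. Then $O(B\log N/\eps+B/\eps^2)$ samples give error $O(\eps)$. In the worst case this is optimal up to a constant.
\end{theorem}

Learning the densities from the cover, as~\cite{AB} requires, gives $O(B^2\log N/\eps^2)$. Both methods take time polynomial in $N$.

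Our next results settle the most general setting of~\cite{AB} up to a logarithm.

\begin{theorem}[Informal Statement of Corollary~\ref{cor:kernel}]\label{thm:i-kernel}
Suppose $\|\ln r\|_{\cH}\le M$ and $\E_pr^2\le R$, and let $\Lambda\ge1$. If $M^2\E_qK(x,x)\le\Lambda$, a polynomial-time algorithm solves the problem with $O(\Lambda R/\eps^3)$ samples. If $M^2\sup_xK(x,x)\le\Lambda$, then $O(\Lambda R/\eps^2)$ samples suffice.
\end{theorem}

\begin{theorem}[Informal Statement of Theorem~\ref{thm:lower}(a,b)]
The two bounds of Theorem~\ref{thm:i-kernel} are optimal up to factors $O(\log(\Lambda/\eps))$ and $O(\log\Lambda)$, even when $q$ is known. This holds once $\Lambda/\eps$, respectively $\Lambda$, exceeds a constant times $\log^2(R/\eps)$.
\end{theorem}

So under the assumptions of~\cite{AB}, the correct exponent of $1/\eps$ is $3$ and the correct exponent of $R$ is $1$. The logarithmic gap remains open. The same construction shows that the additive Gaussian bound fails for general exponential families, even when $r\le4$.

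\section{Preliminaries}

\paragraph{Notation.}
The densities $p,q$ are taken with respect to a common measure on a space $U$, and $0<\eps\le1/2$. We write $P\varphi=\E_p\varphi$, $Q\varphi=\E_q\varphi$ and $\|\varphi\|_P=(P|\varphi|^2)^{1/2}$. For a weight function $u$, let $\err(u)=\int|up-q|$, so that
\begin{equation}\label{eq:err}
|P[u\varphi]-Q\varphi|\le\err(u)\sup|\varphi|.
\end{equation}
Running times count arithmetic operations and evaluations of kernels and elementary functions.

\subsection*{The Doubly Robust Estimator}
Given a bounded weight $\hat u$ and a function $g:U\to[-1,1]$, draw fresh samples and set
\[
Z_{n,m}(\hat u,g)=\frac1m\sum_{j\le m}g(\tilde x_j)+\frac1n\sum_{i\le n}\hat u(x_i)\big(f(x_i)-g(x_i)\big).
\]

\begin{lemma}\label{lem:dr}
For every bounded $u$,
\[
\E|Z_{n,m}(\hat u,g)-Qf|\le2\err(u)+\big|P[(u-\hat u)(f-g)]\big|+\sqrt{4P\hat u^2/n+1/m}.
\]
\end{lemma}
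\begin{proof}
The bias is $P[\hat u(f-g)]-Q[f-g]$. Add and subtract $P[u(f-g)]$ and use~\eqref{eq:err}. The last term bounds the standard deviation.
\end{proof}

\subsection*{Online Prediction}
Our online predictors take values in $\{-1,0,1\}$ and rely on the inequality
\begin{equation}\label{eq:sign}
(y-\sign t)\,t\le0\qquad\text{for }|y|\le1,\ t\in\mathbb R.
\end{equation}

\begin{lemma}[Online to Batch]\label{lem:otb}
Let $x_1,\dots,x_n\sim p$ be independent, and let $g_j:U\to[-1,1]$ be determined by $x_1,\dots,x_{j-1}$. Put $z_j=f(x_j)-g_j(x_j)$ and $g=\frac1n\sum_jg_j$. For each fixed function $\Delta\in L_2(p)$,
\[
\E\big|P[\Delta(f-g)]\big|\le\E\Big|\frac1n\sum_j\Delta(x_j)z_j\Big|+2\sqrt{P\Delta^2/n}.
\]
\end{lemma}
\begin{proof}
The variables $\Delta(x_j)z_j-P[\Delta(f-g_j)]$ are martingale differences, each of variance at most $4P\Delta^2$.
\end{proof}

\subsection*{Gaussian Random Variables}
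\begin{fact}\label{fact:gauss}
Let $\hat\mu,\hat\Sigma$ be the sample mean and unbiased sample covariance of $m\ge2$ draws from $\cN(0,I_d)$. They are independent, $\Var\langle a,\hat\mu\rangle=\|a\|^2/m$, and $\Var\Tr(A\hat\Sigma)=2\|A\|_F^2/(m-1)$ for symmetric $A$. Moreover, $\E\|\hat\Sigma-I\|_{\op}^2=O(d/m+d^2/m^2)$.
\end{fact}
The last bound follows by integrating the tail bound in~\cite[Theorem 4.6.1]{Ver}.

\subsection*{Reproducing Kernel Hilbert Spaces}
We consider a separable RKHS $\cH$ with a measurable kernel $K$. Its feature map $\Phi_x=K(x,\cdot)$ satisfies $\langle\theta,\Phi_x\rangle=\theta(x)$ and $\|\Phi_x\|_{\cH}^2=K(x,x)$.

\section{An Additive Bound for Gaussian Distributions}\label{sec:gauss}

We measure the closeness of two Gaussians by $Pr^2$. In the isotropic case $Pr^2=\exp(\|\mu_p-\mu_q\|^2)$, so a bound on it is exactly the assumption of~\cite{AB}.\footnote{For general covariances, \cite{AB} states closeness through norms of the parameters and uses it to bound the second moment of the weights. The constants there must be read as small enough for that purpose. For $p=\cN(0,1)$ and $q=\cN(0,3)$, the $\Omega(B/\eps)$ bound of~\cite{AB} already excludes the rate $\eps^{-2}$.}

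\begin{theorem}\label{thm:gauss}
Let $p=\cN(\mu_p,\Sigma_p)$ and $q=\cN(\mu_q,\Sigma_q)$ be nondegenerate, with $Pr^2\le R$. Put $D=d(d+3)$, or $D=2d$ if both covariances are known to equal $I$. For every $f$ with $|f|\le1$, Algorithm~\ref{alg:gauss} uses $O(D+\eps^{-2})$ samples, runs in time polynomial in $d$ and $1/\eps$, and returns $Z$ with $|Z-Qf|=O(\eps)$ with probability at least $0.9$. The constants depend only on $R$.
\end{theorem}

The unknown parameter $\tau=(\mu_p,\Sigma_p,\mu_q,\Sigma_q)$ lies in a real vector space of dimension $D$; in the isotropic case we omit the covariances. Let $r_{\tau'}$ be the density ratio given by a parameter $\tau'$. For a base point $\tau_0$, define the symmetric multilinear maps
\[
F_0=r_{\tau_0},\qquad
F_k(h_1,\dots,h_k)=\frac1{k!}\,\frac{\partial^k}{\partial t_1\cdots\partial t_k}\,r_{\tau_0+\sum_jt_jh_j}\Big|_{t=0}.
\]
Their values are functions of $x$. The algorithm estimates each term of the Taylor series of $r$ without bias. An \emph{estimate} of $\tau$ always means the sample means and unbiased sample covariances.

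\begin{algorithm}[ht]
\caption{Taylor weights for Gaussian $p$ and $q$}\label{alg:gauss}
\begin{algorithmic}[1]
\STATE Set $n=\lceil C(D+\eps^{-2})\rceil$ for a large $C=C(R)$, and $J=\lceil\log_2(1/\eps)\rceil$.
\STATE Compute an estimate $\tau_0$ from $n$ samples of each distribution.
\STATE Draw $n$ new samples of each distribution.
\FOR{$k=1,\dots,J$}
\STATE Split them into $k$ blocks of $\lfloor n/k\rfloor$ samples per distribution, with estimates $\tau_{k,1},\dots,\tau_{k,k}$.
\STATE Set $Y_k=F_k(\tau_{k,1}-\tau_0,\dots,\tau_{k,k}-\tau_0)$.
\ENDFOR
\STATE Set $\hat r=F_0+\sum_{k=1}^JY_k$.
\STATE {\bfseries Return:} $Z=\frac1n\sum_i\hat r(x_i)f(x_i)$, on $n$ new training samples.
\end{algorithmic}
\end{algorithm}

For a direction $h=(a_p,A_p,a_q,A_q)$, the analysis uses
\begin{gather*}
\|h\|^2=\sum_{i\in\{p,q\}}\Big(\|\Sigma_i^{-1/2}a_i\|^2+\|\Sigma_i^{-1/2}A_i\Sigma_i^{-1/2}\|_F^2\Big),\qquad
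\|h\|_{\op}=\max_{i\in\{p,q\}}\|\Sigma_i^{-1/2}A_i\Sigma_i^{-1/2}\|_{\op},\\
|h|_k=\|h\|/\sqrt k+\|h\|_{\op}\le2\|h\|.
\end{gather*}
In the isotropic case $\|h\|_{\op}=0$. The next lemma, proved in Appendix~\ref{app:gauss}, bounds the Taylor coefficients independently of $d$. The factor $1/\sqrt k$ in $|h|_k$ offsets the cost of splitting the sample into $k$ blocks.

\begin{lemma}[Bound on Taylor Coefficients]\label{lem:taylor}
There is $\gamma\ge1$, depending only on $R$, such that the following holds whenever $\|\tau_0-\tau\|\le1/(16\gamma)$. We have $\|F_0\|_P\le\gamma$ and
\[
\|F_k(h_1,\dots,h_k)\|_P\le\gamma^k\prod_{j\le k}|h_j|_k\qquad(k\ge1),
\]
and $r=\sum_{k\ge0}F_k(\tau-\tau_0,\dots,\tau-\tau_0)$ pointwise.
\end{lemma}

\subsection*{Proof of Theorem~\ref{thm:gauss}}
\begin{proof}
Let $\hat\tau$ be an estimate from $m\ge2$ samples. By Fact~\ref{fact:gauss}, any linear functional of $\hat\tau$ with norm one, relative to $\|\cdot\|$, has variance at most $4/m$. Hence $\E\|\hat\tau-\tau\|^2\le4D/m$. For large $C$, the hypothesis of Lemma~\ref{lem:taylor} therefore holds with probability at least $0.95$. Condition on such a $\tau_0$.

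Fix $k\le J$. The vectors $h_j=\tau_{k,j}-\tau_0$ are independent with mean $\tau-\tau_0$. Each block has size at least $n/(2k)$, so
\[
\E|\tau_{k,j}-\tau|_k^2\le16D/n+O\big(dJ/n+(dJ/n)^2\big).
\]
The last term is absent in the isotropic case. In the general case, $dJ\le d^2+J^2=O(D+\eps^{-2})$. For large $C$ the right side is thus at most $(8\gamma)^{-2}$. Since $|\tau-\tau_0|_k\le1/(8\gamma)$, we obtain
\begin{equation}\label{eq:block}
\E|h_j|_k^2\le(4\gamma)^{-2}.
\end{equation}

\emph{Bias.} By multilinearity and independence, $\E Y_k=F_k(\tau-\tau_0,\dots,\tau-\tau_0)$. Lemma~\ref{lem:taylor} gives
\[
\big|\E P[\hat rf]-Qf\big|\le\sum_{k>J}8^{-k}\le\eps.
\]

\emph{Variance from the weights.} With the other blocks fixed, $P[Y_kf]$ is a linear functional of $h_j$, of norm at most $2\gamma^k\prod_{i\ne j}|h_i|_k$. The Efron--Stein inequality and~\eqref{eq:block} give
\[
\Var P[Y_kf]\le k\cdot\frac{8k}n\cdot4\gamma^2\,16^{-(k-1)}.
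\]
Summing standard deviations over $k$ yields $\Var P[\hat rf]=O(\gamma^2/n)$.

\emph{Variance from the last sample.} Lemma~\ref{lem:taylor} and~\eqref{eq:block} give $\E\|Y_k\|_P^2\le16^{-k}$. Hence $\E\Var(Z\mid\hat r)\le\E\|\hat r\|_P^2/n\le(\gamma+1)^2/n$.

Together these give $\E(Z-Qf)^2=O(\eps^2)$, and Markov's inequality proves the error bound.

For the running time, $F_k(h,\dots,h)(x)$ is the $k$th coefficient of $\zeta\mapsto r_{\tau_0+\zeta h}(x)$. It can be computed in polynomial time from the truncated power series of the matrix inverse, the log-determinant and the exponential. The polarization identity
\begin{equation}\label{eq:polar}
F_k(h_1,\dots,h_k)=\frac1{2^kk!}\sum_{s\in\{\pm1\}^k}s_1\cdots s_k\,F_k(h^s,\dots,h^s),\qquad h^s=\sum_js_jh_j,
\end{equation}
then evaluates $Y_k(x)$ using $2^k\le2/\eps$ such coefficients.
\end{proof}

\section{Small TV Covers imply Covariate Shift}\label{sec:tv}

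We next assume only that a finite list contains a good weight function.

\begin{theorem}\label{thm:finite}
Let $B\ge1$, let $\cW$ be a finite set of functions $U\to[0,B]$, and put $L=\ln(2|\cW|)$. Suppose some $u\in\cW$ has $\err(u)\le\eps$ and $Pu^2\le R$. Then Algorithm~\ref{alg:finite} has error $O(\eps)$ with probability at least $0.9$. It uses $O(BL/\eps+R/\eps^2)$ training samples and $O(L/\eps+1/\eps^2)$ test samples.
\end{theorem}

One may always take $R=2B$, because $Pu^2\le B\,Pu\le B(1+\eps)$. The algorithm starts with least-squares importance fitting~\cite{KHS}. It then builds $g$ with the multiplicative update of~\cite{CMS}.

\begin{algorithm}[ht]
\caption{Covariate shift from a finite list of weights}\label{alg:finite}
\begin{algorithmic}[1]
\STATE Draw $n=\lceil BL/\eps\rceil$ training samples and $m=\lceil L/\eps\rceil$ test samples.
\STATE Let $\hat u$ minimize $\frac1n\sum_iv(x_i)^2-\frac2m\sum_jv(\tilde x_j)$ over $v\in\cW$.
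\STATE Set $\mathcal C=\{\pm(v-\hat u)/B:v\in\cW\}$, and $\omega_1(c)=1$ for $c\in\mathcal C$.
\FOR{$j=1,\dots,n$}
\STATE Set $g_j=\sign\big(\sum_c\omega_j(c)\,c\big)$. Draw a new $x_j\sim p$ and set $z_j=f(x_j)-g_j(x_j)$.
\STATE Set $\omega_{j+1}(c)=\omega_j(c)\big(1+c(x_j)z_j/4\big)$ for all $c$.
\ENDFOR
\STATE {\bfseries Return:} $Z_{n',m'}(\hat u,g)$, where $g=\frac1n\sum_jg_j$, $n'=\lceil B/\eps+R/\eps^2\rceil$ and $m'=\lceil\eps^{-2}\rceil$.
\end{algorithmic}
\end{algorithm}

The first step is only required to reach accuracy of order $\sqrt{B\eps}$. The following lemma is proved in Appendix~\ref{app:tv}.

\begin{lemma}\label{lem:lsif}
With probability at least $0.99$, $P(u-\hat u)^2=O(B\eps)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Condition on a $\hat u$ satisfying Lemma~\ref{lem:lsif}, and put $\Delta=u-\hat u$. The weights $\omega_j(c)$ are positive, and by~\eqref{eq:sign} their sum never increases. So $\ln\omega_{n+1}(c)\le L$ for all $c$. Since $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, and $|z_j|\le2$,
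\[
\sum_jc(x_j)z_j\le4L+\sum_jc(x_j)^2.
\]
Apply this to $c=\pm\Delta/B$ and use Lemma~\ref{lem:otb}:
\[
\E\big|P[\Delta(f-g)]\big|\le\frac{4BL}n+\frac{P\Delta^2}B+2\sqrt{\frac{P\Delta^2}n}=O(\eps).
\]
Also $P\hat u^2\le2R+O(B\eps)$. Lemma~\ref{lem:dr} gives expected error $O(\eps)$, and we finish with Markov's inequality.
\end{proof}

\begin{corollary}\label{cor:tv}
Suppose $B\ge1$ and $\Pr_q(r>B)\le\eps$, and each of $p,q$ is within $\eps/B$ in $L_1$ of a member of a known list of $N\ge2$ densities. Then $O(B\ln N/\eps+B/\eps^2)$ samples give error $O(\eps)$ with probability at least $0.9$.
\end{corollary}
\begin{proof}
Let $\cW$ contain $\min(q'/p',B)$ for every pair $p',q'$ in the list, with value $B$ where $p'=0$. Let $u$ come from the pair approximating $p,q$. Since $up'=\min(q',Bp')$,
\[
\err(u)\le B\|p-p'\|_1+\|\min(q',Bp')-\min(q,Bp)\|_1+\int(q-Bp)_+\le\eps+2\eps+\eps.
\]
Apply Theorem~\ref{thm:finite} with accuracy $4\eps$ and $R=2B$. If $4\eps>1/2$, return $0$ instead.
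\end{proof}

\section{Exponential Families and Reproducing Kernel Hilbert Spaces}\label{sec:kernel}

We now assume that $\theta^*=\ln r$ lies in an RKHS. Neither $r$ nor the kernel needs to be bounded, and we assume nothing about the eigenvalues of the kernel.

\begin{theorem}\label{thm:kernel}
Suppose $\|\theta^*\|_{\cH}\le M$, $Pr^2\le R$, and $\Pr_q(K(x,x)>\kappa)\le\eps$ for some $\kappa>0$. Let $n=\lceil(1+M^2\kappa)R/\eps^2\rceil$. Algorithm~\ref{alg:kernel} uses $3n$ training samples, $2n$ test samples and $O(n^2)$ time. For every $f$ with $|f|\le1$, its output satisfies
\[
\E|Z-Qf|\le43\eps.
\]
\end{theorem}

\begin{corollary}\label{cor:kernel}
Suppose $\|\theta^*\|_{\cH}\le M$ and $Pr^2\le R$, and let $\Lambda\ge1$. Error $\eps$ is achieved with probability $1-\delta$ using
\begin{enumerate}
\item[(a)] $O(\Lambda R\,\eps^{-3}\log(1/\delta))$ samples, if $M^2\,\E_qK(x,x)\le\Lambda$;
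\item[(b)] $O(\Lambda R\,\eps^{-2}\log(1/\delta))$ samples, if $M^2\sup_xK(x,x)\le\Lambda$.
\end{enumerate}
\end{corollary}
\begin{proof}
Use accuracy $\eps'=\eps/430$, with $\kappa=\Lambda/(M^2\eps')$ in (a) and $\kappa=\Lambda/M^2$ in (b). Apply Markov's inequality and take the median of independent runs.
\end{proof}

This covers an exponential family $h(x)\exp(\langle\vartheta,T(x)\rangle-A(\vartheta))$ through the kernel $1+\langle T(x),T(x')\rangle$. Any $M\ge\|\vartheta_p-\vartheta_q\|+|A(\vartheta_p)-A(\vartheta_q)|$ is valid, as in~\cite{AB}.

\paragraph{The weights.}
Let $B=R/\eps$, $\sigma(t)=1/(1+e^{-t})$ and $\chi(x)=\mathbf 1\{K(x,x)\le\kappa\}$. For $\theta\in\cH$ define
\[
\sigma_\theta=\sigma(\theta-\ln B),\qquad u_\theta=B\chi\sigma_\theta,\qquad v_\theta=u_\theta(1-\sigma_\theta).
\]
Thus $v_\theta(x)$ is the derivative of $u_\theta(x)$ with respect to $\theta(x)$. Our target is $u=u_{\theta^*}=\chi\,Br/(B+r)$, a form of relative density ratio~\cite{YSKHS}. It satisfies $0\le u\le r$, and
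\begin{equation}\label{eq:target}
Pu^2\le R,\qquad\err(u)\le Q[1-\chi]+P\Big[\frac{r^2}{B+r}\Big]\le2\eps.
\end{equation}

\paragraph{The correction.}
Logistic regression gives a $\hat\theta$ for which $u-u_{\hat\theta}$ is within $O(\eps)$, in $L_1(p)$, of its linearization $v_{\hat\theta}\cdot(\theta^*-\hat\theta)$. We then construct $g$ so that $f-g$ is nearly orthogonal to that linearization. The function $g$ need not approximate $f$. It must be bounded, however, because the remainder is controlled only in $L_1$.

\begin{algorithm}[ht]
\caption{Covariate shift for $\ln(q/p)\in\cH$}\label{alg:kernel}
\begin{algorithmic}[1]
\STATE Set $\eta=1/(\kappa B)$ and $\theta_1=S_1=0\in\cH$.
\FOR{$j=1,\dots,n$}
\STATE Draw $x\sim p$ and $\tilde x\sim q$. Set $\xi_j=u_{\theta_j}(x)\Phi_x-\chi(\tilde x)(1-\sigma_{\theta_j}(\tilde x))\Phi_{\tilde x}$.
\STATE Let $\theta_{j+1}$ be the projection of $\theta_j-\eta\xi_j$ onto the ball of radius $M$.
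\ENDFOR
\STATE Choose $\hat\theta$ uniformly from $\theta_1,\dots,\theta_n$. Set $\hat u=u_{\hat\theta}$ and $\hat v=v_{\hat\theta}$.
\FOR{$j=1,\dots,n$}
\STATE Set $g_j=\sign S_j$. Draw a new $x_j\sim p$ and set $z_j=f(x_j)-g_j(x_j)$.
\STATE Set $S_{j+1}=S_j+z_j\hat v(x_j)\Phi_{x_j}$.
\ENDFOR
\STATE {\bfseries Return:} $Z=Z_{n,n}(\hat u,g)$, where $g=\frac1n\sum_jg_j$.
\end{algorithmic}
\end{algorithm}

Put $\Delta=\hat v\cdot(\theta^*-\hat\theta)$. The two loops are analyzed in the following lemmas, proved in Appendix~\ref{app:kernel}.

\begin{lemma}[Linearization]\label{lem:sgd}
$\E P|u-\hat u-\Delta|\le7\eps$ and $\E P\hat u^2\le6R$.
\end{lemma}

\begin{lemma}[Cancelling the Linear Term]\label{lem:cancel}
$\E\big[\,|P[\Delta(f-g)]|\ \big|\ \hat\theta\,\big]\le8M\sqrt{\kappa P\hat u^2/n}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Since $|f-g|\le2$, the two lemmas and Jensen's inequality give
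\[
\E\big|P[(u-\hat u)(f-g)]\big|\le14\eps+8\sqrt{6M^2\kappa R/n}\le34\eps.
\]
Note that $R\ge(Pr)^2=1$. Lemma~\ref{lem:dr} and~\eqref{eq:target} now give
\[
\E|Z-Qf|\le4\eps+34\eps+\sqrt{(24R+1)/n}\le43\eps.
\]
Each $\theta_j$ and $S_j$ is a combination of at most $2n$ features. One update, including the update of the norm, takes $O(n)$ time. Evaluating $g$ at a point also takes $O(n)$ time, because the values $S_j(x)$ are the partial sums of one sequence.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The algorithms in this section know $q$ exactly, so test samples are of no use to them. An instance $(p,q,f)$ is \emph{admissible} if $r\le B$, $Pr^2\le R$ and $|f|\le1$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds for $\eps\le c$ and $4\le R\le B\le R/\eps$. In each case below there is a known model of the stated kind for which error $\eps$ with probability $2/3$, on all admissible instances of the model, requires the stated number $n$ of training samples.
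\begin{enumerate}
\item[(a)] An RKHS, with $\|\ln r\|_{\cH}\le1$ and $\E_pK(x,x)+\E_qK(x,x)\le\Lambda$. If $\Lambda\ge4$ and $\Lambda/\eps\ge C\ln^2B$, then $n\ge c\Lambda B/(\eps^2\ln(\Lambda/\eps))$.
\item[(b)] An RKHS, with $\|\ln r\|_{\cH}\le1$ and $\sup_xK(x,x)\le\Lambda$. If $\Lambda\ge C\ln^2B$, then $n\ge c\Lambda B/(\eps\ln\Lambda)$.
\item[(c)] An exponential family with $D\ge C$ parameters that contains $p$ and $q$. Then $n\ge cBD/(\eps\ln D)$.
\item[(d)] A list of at most $N$ densities that contains $p$, where $N\ge C$. Then $n\ge c(B\ln N/\eps+R/\eps^2)$.
\end{enumerate}
\end{theorem}

With $B=R/\eps$, parts (a) and (b) match Corollary~\ref{cor:kernel} up to the logarithm. With $B=R=4$, part (c) rules out a bound $O(D+\eps^{-2})$ for general exponential families. Part (d) matches Theorem~\ref{thm:finite}, and with $R=B$ it matches Corollary~\ref{cor:tv}.

The main construction hides a problem with $k$ cells in a region of test mass about $\eps$ and training mass about $\eps/B$. An algorithm needs about $k/\log k$ samples from that region. When the kernel is bounded only on average, it may be of order $\Lambda/\eps$ there, which allows $k\approx\Lambda/\eps$. This accounts for the third power of $1/\eps$. The proof is in Appendix~\ref{app:lower}.

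\appendix

\section{Proofs from Section~\ref{sec:gauss}}\label{app:gauss}

\begin{lemma}\label{lem:moment}
There are $s>2$ and $R'$, depending only on $R$, such that $Pr^s\le R'$.
\end{lemma}
\begin{proof}
After an affine change of variables, $p=\cN(0,I)$ and $q=\cN(\mu,\mathrm{diag}(1+\xi_i))$ with $\xi_i>-1$. For $s>1$, Gaussian integration gives
\[
\ln Pr^s=\sum_i\Big[-\frac{s-1}2\ln(1+\xi_i)-\frac12\ln\big(1-(s-1)\xi_i\big)+\frac{s(s-1)\mu_i^2}{2(1-(s-1)\xi_i)}\Big]
\]
if $(s-1)\xi_i<1$ for all $i$, and $Pr^s=\infty$ otherwise. At $s=2$ the summand is $-\frac12\ln(1-\xi_i^2)+\mu_i^2/(1-\xi_i)$. Hence
\[
|\xi_i|\le\xi_0:=\sqrt{1-R^{-2}}<1,\qquad\sum_i(\xi_i^2+\mu_i^2)\le2\ln R.
\]
Fix $s>2$ with $(s-1)\xi_0<1$. The linear terms of the two logarithms cancel, so each summand is at most $\xi_i^2+\mu_i^2$ times a constant depending only on $R$.
\end{proof}

For complex $h$ with symmetric matrix components and $\|h\|_{\op}<1$, the Gaussian density formula at $\tau+h$ defines nonvanishing functions $p_h,q_h$ that are holomorphic in $h$. Here the log-determinant is defined by its power series around $\tau$. We put $r_{\tau+h}=q_h/p_h$.

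\begin{lemma}\label{lem:complex}
There are $\rho\in(0,1/2]$ and $C_1\ge1$, depending only on $R$, such that $\|r_{\tau+h}\|_P\le C_1\exp(C_1\|h\|^2)$ for all complex $h$ with $\|h\|_{\op}\le\rho$.
\end{lemma}
\begin{proof}
Use coordinates $y$ in which $q$ is standard, and let $(a,A)$ be the perturbation of $q$ in these coordinates. With $H=I-(I+A)^{-1}$ and $b=(I+A)^{-1}a$,
\[
\ln\frac{q_h}q=\tfrac12(y^\top Hy-\Tr H)+b^\top y+c,\qquad c=\tfrac12\Tr\big(H-\ln(I+A)\big)-\tfrac12a^\top b.
\]
We have $\|H\|_{\op}\le2\rho$ and $\|H\|_F,\|b\|\le2\|h\|$. The series of $H-\ln(I+A)$ starts at $A^2$ and has coefficients of modulus at most one. Since $|\Tr A^j|\le\|A\|_F^2\rho^{j-2}$ for $j\ge2$, we get $|c|\le\|h\|^2$.

Let $H',b'$ be the real parts of $H,b$, which obey the same bounds. For real $t$ with $|t|\rho\le1/4$,
\begin{align*}
Q|q_h/q|^t&=\det(I-tH')^{-1/2}\exp\Big(-\tfrac t2\Tr H'+\tfrac{t^2}2\,b'^\top(I-tH')^{-1}b'+t\operatorname{Re}c\Big)\\
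&\le\exp\big((6t^2+|t|)\|h\|^2\big),
\end{align*}
using $-\ln(1-x)-x\le x^2$ for $|x|\le1/2$. The same bound holds for $P|p_h/p|^t$.

Choose $t>2$ with $(2t-1)/(t-2)\le s$, where $s$ comes from Lemma~\ref{lem:moment}, and set $\rho=1/(8t)$. H\"older's inequality gives
\[
P|r_{\tau+h}|^2\le\Big(Pr^{\frac{2t-1}{t-2}}\Big)^{\frac{t-2}t}\big(Q|q_h/q|^{2t}\big)^{1/t}\big(P|p_h/p|^{-2t}\big)^{1/t}.
\]
The first factor is at most $1+R'$, and the other two were bounded above.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
Take $\gamma=2C_1e^{C_1+1}/\rho$, so that $\|\tau_0-\tau\|\le\rho/2$. Lemma~\ref{lem:complex} gives $\|F_0\|_P\le\gamma$.

Suppose $|h|_k\le1$ and $|\zeta|=\rho/2$. The vector $h'=\tau_0-\tau+\zeta h$ satisfies $\|h'\|_{\op}\le\rho$ and $\|h'\|\le\sqrt k$. Cauchy's formula in $\zeta$, Minkowski's inequality and Lemma~\ref{lem:complex} give
\[
\|F_k(h,\dots,h)\|_P\le(2/\rho)^kC_1e^{C_1k}\le(\gamma/e)^k.
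\]
If $|h_j|_k\le1$ for all $j$, then $|h^s|_k\le k$ in~\eqref{eq:polar}. Thus $\|F_k(h_1,\dots,h_k)\|_P\le(\gamma/e)^kk^k/k!\le\gamma^k$, and homogeneity gives the stated bound.

Finally, $\zeta\mapsto r_{\tau_0+\zeta(\tau-\tau_0)}(x)$ is holomorphic for $|\zeta|<2$. Its Taylor series therefore converges to $r(x)$ at $\zeta=1$.
\end{proof}

\section{Proofs from Section~\ref{sec:tv}}\label{app:tv}

\begin{proof}[Proof of Lemma~\ref{lem:lsif}]
For $v\in\cW$ let $\beta_v=\|v-u\|_P$. By~\eqref{eq:err}, the population objective at $v$ minus that at $u$ is
\[
P[v^2-u^2]-2Q[v-u]=\beta_v^2+2\big(P[u(v-u)]-Q[v-u]\big)\ge\beta_v^2-2B\eps.
\]
We also have
\[
|v^2-u^2|\le B^2,\quad P(v^2-u^2)^2\le4B^2\beta_v^2,\quad|v-u|\le B,\quad Q(v-u)^2\le B\beta_v^2+B^2\eps,
\]
where the last bound again uses~\eqref{eq:err}. Apply Bernstein's inequality and a union bound. With probability at least $0.99$, for all $v$ the empirical difference of objectives deviates from the population difference by
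\[
O\bigg(B\beta_v\sqrt{\frac Ln}+\frac{B^2L}n+\sqrt{\frac{(B\beta_v^2+B^2\eps)L}m}+\frac{BL}m\bigg)=O\big(\beta_v\sqrt{B\eps}+B\eps\big).
\]
At $v=\hat u$ the empirical difference is nonpositive. So $\beta_{\hat u}^2\le O(\beta_{\hat u}\sqrt{B\eps}+B\eps)$, which implies the claim.
\end{proof}

\section{Proofs from Section~\ref{sec:kernel}}\label{app:kernel}

\begin{proof}[Proof of Lemma~\ref{lem:sgd}]
We use the self-concordance inequality $|\sigma''|\le\sigma'$~\cite{Bach}. It gives $|\sigma'(y)-\sigma'(s)|\le|\sigma(t)-\sigma(s)|$ for $y$ between $s$ and $t$. Integrating over $y$,
\[
|\sigma(t)-\sigma(s)-\sigma'(s)(t-s)|\le(\sigma(t)-\sigma(s))(t-s).
\]
Also $(\sigma(t)-\sigma(s))^2\le\frac14(\sigma(t)-\sigma(s))(t-s)$, since $0\le\sigma'\le1/4$. Define
\[
G(\theta)=\int\chi\,(\sigma_\theta-\sigma_{\theta^*})(\theta-\theta^*)\,(Bp+q),
\]
whose integrand is nonnegative. The two inequalities and~\eqref{eq:target} give
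\begin{equation}\label{eq:gap}
P|u-u_\theta-v_\theta\cdot(\theta^*-\theta)|\le G(\theta),\qquad Pu_\theta^2\le2Pu^2+2P(u_\theta-u)^2\le2R+\tfrac12BG(\theta).
\end{equation}

Since $\sigma_{\theta^*}=r/(B+r)$, we have $q=\sigma_{\theta^*}\cdot(Bp+q)$. Conditionally on $\theta_j$, it follows that
\begin{align*}
\E\langle\xi_j,\theta_j-\theta^*\rangle&=\int\chi\,(\theta_j-\theta^*)\big(\sigma_{\theta_j}\cdot(Bp+q)-q\big)=G(\theta_j),\\
\E\|\xi_j\|_{\cH}^2&\le2\kappa(Pu_{\theta_j}^2+1)\le\kappa\big(6R+BG(\theta_j)\big)=\big(6\eps+G(\theta_j)\big)/\eta.
\end{align*}
Projection does not increase the distance to $\theta^*$. Hence
\[
\E\|\theta_{j+1}-\theta^*\|_{\cH}^2\le\E\|\theta_j-\theta^*\|_{\cH}^2-\eta\,\E G(\theta_j)+6\eta\eps.
\]
Summing over $j$ gives $\E G(\hat\theta)\le M^2\kappa B/n+6\eps\le7\eps$. Both claims now follow from~\eqref{eq:gap} and $B\eps=R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cancel}]
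Condition on $\hat\theta$. We have $0\le\hat v\le\hat u$, and both vanish where $K(x,x)>\kappa$. By~\eqref{eq:sign},
\[
\|S_{j+1}\|_{\cH}^2-\|S_j\|_{\cH}^2=2\hat v(x_j)z_jS_j(x_j)+z_j^2\hat v(x_j)^2K(x_j,x_j)\le4\kappa\,\hat u(x_j)^2.
\]
Thus $\E\|S_{n+1}\|_{\cH}\le2\sqrt{n\kappa P\hat u^2}$. The reproducing property gives
\[
\E\Big|\frac1n\sum_j\Delta(x_j)z_j\Big|=\frac1n\E\big|\langle\theta^*-\hat\theta,S_{n+1}\rangle\big|\le4M\sqrt{\kappa P\hat u^2/n},
\]
and also $P\Delta^2\le4M^2\kappa P\hat u^2$. Apply Lemma~\ref{lem:otb}.
\end{proof}

\section{Proofs from Section~\ref{sec:lower}}\label{app:lower}

Here total variation distance is half the $L_1$ distance. If two distributions are at distance $t$, no test between them has average success probability above $(1+t)/2$.

\begin{lemma}\label{lem:nodes}
There is an absolute constant $C_0\ge1$ with the following property. For every integer $L\ge2$, there are real numbers $s_w$, indexed by $w\in X=\{2,3\}\cup\{1^2,2^2,\dots,L^2\}$, such that
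\[
\sum_ws_w=1,\qquad\sum_ws_ww^j=0\quad(1\le j\le L),\qquad\sum_ww|s_w|\le C_0.
\]
\end{lemma}
\begin{proof}
Take $s_w=\prod_{y\in X\setminus\{w\}}y/(y-w)$. These are the Lagrange weights for evaluation at $0$, which proves both identities. For $1\le\ell\le L$,
\[
\prod_{j\le L,\ j\ne\ell}\frac{j^2}{|j^2-\ell^2|}=\frac{2(L!)^2}{(L-\ell)!\,(L+\ell)!}\le2,
\qquad\text{so}\qquad|s_{\ell^2}|\le\frac{12}{|\ell^2-2|\,|\ell^2-3|}.
\]
Thus $\sum_\ell\ell^2|s_{\ell^2}|=O(1)$. Finally, $|s_2|,|s_3|\le3\prod_{j\ge2}(1-3/j^2)^{-1}<\infty$.
\end{proof}

For the rest of the appendix put
\[
\alpha=4C_0\eps,\qquad b=\min\{B/2,\ R/(4\alpha)\}.
\]
We take $\eps$ small enough that $100C_0\alpha\le1$. Then $b\ge1$ and $b\ge B/(16C_0)$. Suppose $r\le2b$ on a set of test mass $\alpha$, and $r\le2$ elsewhere. Then the instance is admissible, since $r\le B$ and $Pr^2=Qr\le2+2\alpha b\le R$.

\subsection*{Proof of Theorem~\ref{thm:lower}(a--c)}
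\begin{proof}
\emph{The instances.} Let $k\ge400C_0^2$ and $L=\lceil\log_2(100k)\rceil$. Take $s_w$ from Lemma~\ref{lem:nodes}, and put $S=\sum_w|s_w|\in[1,C_0]$. Draw $W_1,\dots,W_k$ independently with $\Pr(W_i=w)=|s_w|/S$. On $\{0,1,\dots,k\}$ define
\[
q(0)=1-\alpha,\quad q(i)=\frac\alpha k,\qquad p(0)=\frac1A,\quad p(i)=\frac{\alpha W_i}{Abk},\qquad A=1+\frac\alpha{bk}\sum_iW_i.
\]
Under hypothesis $\pm$, let $f(0)=0$ and $f(i)=\pm\sign s_{W_i}$. Then $\E W_i\le C_0$ and $\E f(i)=\pm1/S$. By the inequalities of Markov and Chebyshev, with probability at least $0.98$,
\begin{equation}\label{eq:good}
\sum_iW_i\le100C_0k\qquad\text{and}\qquad\pm Qf\ge\frac\alpha{2C_0}=2\eps.
\end{equation}
On this event $1\le A\le2$, $r(0)\in[1/2,2]$ and $r(i)=Ab/W_i\le2b$. So the instance is admissible.

\emph{Indistinguishability.} Consider a Poisson number of training samples with mean $10nA$. Given the $W_i$, the cell counts are independent Poisson variables. Their means are $10n$ for cell $0$ and $\lambda W_i$ for cell $i$, where $\lambda=10n\alpha/(bk)$. Each cell reveals its count and, if the count is positive, its label. These observations remain independent across cells after averaging over the $W_i$.

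Cell $0$ has the same law under both hypotheses. For any other cell, the total variation distance is
\[
\frac1S\sum_{j\ge1}\Big|\sum_ws_we^{-\lambda w}\frac{(\lambda w)^j}{j!}\Big|\le\sum_{h>L}\frac{(2\lambda L^2)^h}{h!}\le\sum_{h>L}(2e\lambda L)^h.
\]
For the first inequality, expand $e^{-\lambda w}$. The terms of degree $1,\dots,L$ in $w$ vanish, and $|\sum_ws_ww^h|\le SL^{2h}$. If $\lambda\le1/(4eL)$, the distance between the full observations is therefore at most $k2^{-L}\le0.01$.

With probability at least $0.99$ there are at least $n$ samples. Run the algorithm on the first $n$, in random order, and report the sign of its output. If it succeeds with probability $2/3$ on every instance satisfying~\eqref{eq:good}, this test succeeds with probability at least $2/3-0.03$ under each hypothesis. That exceeds $0.505$, so $\lambda>1/(4eL)$. In other words,
\begin{equation}\label{eq:core}
n=\Omega\Big(\frac{Bk}{\eps\ln k}\Big).
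\end{equation}

\emph{The models.} The positive distributions on $k+1$ points form an exponential family whose statistics are the indicators of the points. Taking $k=D-1$ proves (c).

For (a) and (b), assume $k\ge\ln^2B$ and put $C_2=4(1+100C_0)$. With orthonormal vectors $e_0,\dots,e_{k+1}$, use the features
\[
\Phi_0=e_0,\qquad\Phi_i=\sqrt{C_2k/2}\,(e_i+e_{k+1}).
\]
Then $\ln r(x)=\langle\theta,\Phi_x\rangle$ for
\[
\theta=\ln r(0)\,e_0+\sqrt{\frac2{C_2k}}\Big(\ln(Ab)\,e_{k+1}-\sum_i\ln(W_i)\,e_i\Big).
\]
We have $1\le Ab\le B$ on~\eqref{eq:good}, and $\ln^2w\le w$ for $w\ge1$. Hence
\[
\|\ln r\|_{\cH}^2\le\|\theta\|^2\le\ln^22+\frac{2(\ln^2B+100C_0k)}{C_2k}\le1.
\]
Here $\sup_xK(x,x)=C_2k$, so $k=\lfloor\Lambda/C_2\rfloor$ in~\eqref{eq:core} proves (b). On~\eqref{eq:good} we also have
\[
\E_pK(x,x)+\E_qK(x,x)\le2+(1+100C_0)\alpha C_2k=2+O(\eps k).
\]
Taking $k=\lfloor c'\Lambda/\eps\rfloor$ for a small absolute constant $c'$ proves (a). In each case, the conditions on $k$ hold when $C$ is large enough.
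\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}(d)}
\begin{proof}
We prove the two terms separately; the larger is at least half their sum.

\emph{The term $B\ln N/\eps$.} For large $k$, choose $N$ pairwise linearly independent vectors $s\in\mathbb F_3^k$. The domain is $\mathbb F_3^k\cup\{*\}$. Let $q$ put mass $\alpha$ uniformly on $\mathbb F_3^k$. Let $p_s$ put mass $\pi=\alpha/b$ there, half uniformly on the hyperplane $\langle s,x\rangle=0$ and half uniformly off it. The remaining mass of each distribution is on $*$. The ratio is at most $4b/3$ on $\mathbb F_3^k$ and at most $1$ at $*$, so these instances are admissible.

Under hypothesis $\pm$, choose $s$ uniformly. Let $f=\mp1$ on the hyperplane, $f=\pm1$ on the rest of $\mathbb F_3^k$, and $f(*)=0$. Then $\pm Qf=\alpha/3>\eps$.

Define a reference law $\nu$ for a labeled sample $(x,y)$. With probability $\pi$, $x$ is uniform in $\mathbb F_3^k$ and $y$ is an independent uniform sign. Otherwise $(x,y)=(*,0)$. Under hypothesis $+$ with vector $s$, the likelihood ratio $\ell_s$ relative to $\nu$ is $1$ at $*$, and elsewhere
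\[
\ell_s(x,y)=3\cdot\mathbf 1\{\langle s,x\rangle=0,\ y=-1\}+\tfrac32\cdot\mathbf 1\{\langle s,x\rangle\ne0,\ y=1\}.
\]
Its conditional mean given $y$ is $1$. For $s\ne s'$ and uniform $x$, the values $\langle s,x\rangle$ and $\langle s',x\rangle$ are independent. Thus $\E_\nu\ell_s\ell_{s'}=1$, while $\E_\nu\ell_s^2\le1+2\pi$.

The $\chi^2$-divergence from $\nu^{\otimes n}$ of the mixture over $s$ is therefore at most $e^{2\pi n}/N$. By symmetry, the same holds under hypothesis $-$. If $n\le\ln N/(4\pi)$ and $N\ge10^4$, each mixture is within $0.05$ of $\nu^{\otimes n}$ in total variation. No test then succeeds with probability $2/3$, so $n>\ln N/(4\pi)=\Omega(B\ln N/\eps)$.

\emph{The term $R/\eps^2$.} On $\{0,\dots,k\}$, fix $q(i)=1/(2k)$ and $p(i)=1/(Rk)$ for $i\ge1$, with the remaining mass on $0$. Here $r\le R/2$, so the instance is admissible. Let $f(0)=0$, and let the $f(i)$ be independent signs of mean $\pm4\eps$.

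Fix $n$ and let $k\to\infty$. Then $Qf\to\pm2\eps$ in probability, and the probability of sampling any cell $i\ge1$ twice tends to zero. Up to $o(1)$ in total variation, the labels are thus drawn afresh for each sample. In that experiment the two hypotheses have KL divergence $O(n\eps^2/R)$. Pinsker's inequality gives $n=\Omega(R/\eps^2)$.
\end{proof}

\end{document}
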